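\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{illustration}{Illustration}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cov}{\mathrm{cov}}

\title{Conditional Coverage without Pivotal Scores:\\ The Optimal Gap of Deterministic Post-Processing for Discrete Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplante (2026) showed that split conformal coverage is independent of the features, at all levels and all calibration sizes, exactly when the score is pivotal. That work makes continuous scores pivotal by post-processing and leaves atomic scores open. We determine how far deterministic post-processing can go in the atomic case, where no nonconstant pivotal score need exist. Suppose that the data are i.i.d.\ from a known law, that the features are atomless, and that the conditional atoms of the base score have mass at most $\eta\le 1/8$. Coverage is conditional on the test features and averaged over $n$ calibration points. For $1\le r\le n/8$, we construct one deterministic monotone correction that serves all conformal ranks from $r$ to $n+1-r$. Its coverage gap is exactly zero if $\eta\le cr/n^2$. If $\eta\ge Cr/n^2$, the best worst-case gap is, up to constant factors,
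\[
\eta\exp\left(-\Theta\left(\frac{r}{n\eta(1+n\eta)}\right)\right).
\]
The correction attains this rate, and the lower bound holds for every deterministic score. In particular, with $M$ labels of comparable probability, exact conditional coverage at all ranks is possible up to calibration sizes of order $\sqrt M$, and no further. We also give a plug-in bound for estimated conditional laws when the feature law is known.
\end{abstract}

\section*{Introduction}

Conformal prediction guarantees coverage on average over the features. Coverage at each feature value cannot be obtained nontrivially without assumptions \citep{vovk,lei,barber}. Methods that aim for it therefore start from an oracle, which knows the distribution, and then estimate what the oracle needs. For split conformal prediction, \citet{laplante} identifies this oracle. A score has feature-independent coverage at every level and every calibration size if and only if it is \emph{pivotal}, that is, independent of the features. A score with continuous conditional laws becomes pivotal after a conditional Probability Integral Transform (PIT).

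For labels, counts or rounded measurements, this oracle is unavailable. A deterministic map cannot split an atom, and the only pivotal scores may be the constants. The extension to atomic distributions is listed as future work in \citet{laplante}. The usual remedy randomizes the prediction region \citep{romano}, so that an individual's region depends on a random seed. Without randomization, an atom of mass $\eta$ keeps the conditional law of the score at Kolmogorov--Smirnov distance at least $\eta/2$ from any continuous marginal. This suggests that a coverage gap of order $\eta$ is unavoidable.

We show that the gap can be exponentially smaller, and even zero. The conformal threshold is already random, because it depends on the calibration sample. If the atoms are placed suitably, the over- and under-coverage caused by its fluctuations cancel, at every feature value and at all levels together. This effect weakens as the calibration sample grows, and we determine the rate at which it does so.

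\subsection*{Main Contributions}

For i.i.d.\ data, with coverage averaged over the calibration sample, we:
\begin{itemize}[itemsep=0pt]
\item express the conditional coverage gap as a quadrature error (Section~\ref{sec:framework}).
\item construct, for any known law with atomless features and any base score with small conditional atoms, a deterministic monotone correction with an explicit gap bound. The gap is zero when the atoms are small enough relative to the calibration size (Subsection~\ref{sub:upper}).
\item extend the bound to estimated conditional laws, given the feature law (Subsection~\ref{sub:plugin}).
\item prove a matching lower bound for all deterministic scores. This identifies the threshold for exact coverage and the exponent beyond it, both up to universal constants (Subsection~\ref{sub:lower}).
\end{itemize}

\section{Theoretical Framework}\label{sec:framework}

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Unless indicated otherwise, integrals and norms of functions are taken on $[0,1]$ with Lebesgue measure.

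\subsection{Split Conformal Prediction with Atomic Scores}

The spaces $\mathcal X$ and $\mathcal Y$ are Polish, and a version of $P_{Y\mid X=x}$ is fixed. A \emph{score} is a measurable map $\mathcal X\times\mathcal Y\to\R$. It uses no auxiliary randomness and does not depend on the calibration data.

\begin{assumption}[Sampling]\label{as:iid}
The calibration points $(X_i,Y_i)_{i\le n}$ and the test point $(X,Y)$ are i.i.d.
\end{assumption}

Given a score $\tilde s$, write $\widetilde S=\tilde s(X,Y)$, and let $\widetilde S_{(k)}$ be the $k$-th smallest calibration score. The conformal region of rank $k$ is $\{y:\tilde s(x,y)\le\widetilde S_{(k)}\}$, and level $1-\alpha$ corresponds to $k=\lceil(n+1)(1-\alpha)\rceil$. The conditional coverage of this region is
\[
\cov_k(x)\coloneqq\Prob\big(\widetilde S\le\widetilde S_{(k)}\mid X=x\big)=\E\big[F_{\widetilde S\mid X=x}(\widetilde S_{(k)})\big].
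\]

\begin{definition}[Conditional Coverage Gap]
For an integer $r\ge1$, let $\mathcal K\coloneqq\{r,\dots,n+1-r\}$ and
\[
\Delta_{n,r}(x)\coloneqq\max_{k\in\mathcal K}\left|\cov_k(x)-\frac{k}{n+1}\right|.
\]
\end{definition}

If $\widetilde S$ has a continuous marginal law, then $k/(n+1)$ is the marginal coverage, and $\Delta_{n,1}$ is the gap of \citet[Definition~3]{laplante}. Comparing with $k/(n+1)$ rules out constant scores, which cover everything. Taking $r>1$ discards the most extreme levels.

Our construction starts from a base score $s$. We write $S=s(X,Y)$ and $F_x=F_{S\mid X=x}$.

\begin{assumption}[Atomless Features]\label{as:x}
The law $P_X$ has no atoms.
\end{assumption}

\begin{assumption}[Small Conditional Atoms]\label{as:atoms}
For all $x$ and $t$, $\Prob(S=t\mid X=x)\le\eta$.
\end{assumption}

\begin{definition}[Monotone Correction]
A monotone correction is a measurable map $T:\mathcal X\times\R\to[0,1]$ that is nondecreasing in its second argument. The corrected score is $\tilde s(x,y)=T(x,s(x,y))$.
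\end{definition}

Every corrected region is a strict or non-strict sublevel set of $s(x,\cdot)$. The PIT correction is the choice $T(x,t)=F_x(t)$.

\begin{illustration}[No Pivotal Score]\label{il}
Let $X\sim\mathrm{Unif}(0,1)$ and $\Prob(Y=y\mid X=x)\propto e^{xy/M}$ for $y\in\{1,\dots,M\}$. All label probabilities lie in $[1/(eM),e/M]$. A pivotal score that is not almost surely constant would give $p\in(0,1)$ and a set of labels $A$ such that $\sum_y(\mathbb I\{y\in A\}-p)e^{xy/M}=0$ for infinitely many $x$. This is impossible, since the sum is a nonzero polynomial in $e^{x/M}$.
\end{illustration}

\subsection{Coverage as a Quadrature Error}

Let $b_k(u)\coloneqq n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}$ be the density of the $k$-th order statistic of $n$ uniform variables, and let $B_k$ be its distribution function.

\begin{lemma}[Quadrature Representation]\label{lem:quad}
Suppose Assumption~\ref{as:iid} holds. For every score and every $x$, there is a probability measure $\nu_x$ on $[0,1]$, not depending on $n$, such that
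\[
\cov_k(x)-\frac{k}{n+1}=\int\big(\nu_x([0,u])-u\big)b_k(u)\,du=\int B_k\,du-\int B_k\,d\nu_x .
\]
If $\widetilde S\sim\mathrm{Unif}(0,1)$, then $\nu_x=P_{\widetilde S\mid X=x}$. If $P_{Y\mid X=x}$ is purely atomic with all atoms of mass at least $\eta$, then so is $\nu_x$.
\end{lemma}

See Appendix~\ref{pf:quad} for the proof.

\medskip
Thus $\Delta_{n,1}(x)=0$ if and only if $\nu_x$ has the same first $n$ moments as the uniform law. In that case the gap also vanishes at every smaller calibration size. Choosing atoms with these moments separately at each $x$ is not enough, because $\nu_x$ also depends on the marginal law of the score. We therefore make the conditional laws average exactly to the uniform law.

\section{Related Work}

\paragraph{Distributional Corrections.}
The conditional PIT underlies the methods of \citet{chernozhukov} and \citet{izbicki}. \citet{laplante} applies it to arbitrary scores and bounds the gap by the Kolmogorov--Smirnov distance $d_{KS}$, as \citet{ding} do for class-conditional coverage. \citet{ohn} obtains minimax rates for the coverage error of highest-density regions under smooth conditional densities. These works concern the cost of estimating an oracle. We study the error of the oracle itself when the outcome is discrete.

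\paragraph{Discrete Outcomes.}
The randomized oracle of \citet{romano} has exact conditional coverage. Non-randomized versions, and the effect of discreteness on them, are discussed by \citet[Appendix~B.2]{podkopaev} and \citet[Section~5.2.2]{abb}. We know of no earlier deterministic construction with an $o(\eta)$ gap across levels for general atomic laws. The Beta law of the threshold used in Lemma~\ref{lem:quad} is classical \citep{vovk}; see \citet{ramos} for a recent treatment.

\paragraph{Quadrature with Prescribed Weights.}
\citet{bernstein} showed that equal-weight quadrature of degree $n$ on an interval requires, and can be achieved with, order $n^2$ nodes. Through Lemma~\ref{lem:quad}, this already rules out a zero gap at all ranks for $M$ equally likely labels and $n\ge C\sqrt M$. \citet{gilboa} treat doubling measures. \citet{ehler} treat prescribed unequal weights on manifolds, and group small weights as we do. Random rules that are both exact and unbiased go back to \citet{haber}, and couplings with given marginals and a constant sum are the subject of joint mixability \citep{wang}. Our rules must have prescribed weights in a prescribed order, be deterministic functions of $x$, and average to Lebesgue measure. We also need the size of the error when exactness fails.

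\paragraph{Purification and Polynomial Methods.}
Replacing randomization by an atomless observation is an idea of \citet{dww}, based on the theorem of \citet{lyapunov}. It preserves finitely many expectations, whereas we must preserve a whole marginal law. We solve the moment equations by the iteration of \citet{graves}. For the lower bound we expand polynomials of low degree in a Bernstein basis of high degree, following the analysis of binomial mixtures by \citet{vinayak}. Lemma~\ref{lem:coef} is a version of their Lemma~4.4 for individual coefficients, without the polynomial prefactor.

\section{Theoretical Construction and Guarantees}

From now on $1\le r\le n/8$ and $0<\eta\le1/8$. The results are expressed through
\[
\Gamma\coloneqq\frac{r}{n\eta(1+n\eta)}.
\]

\subsection{The Quadrature Correction}\label{sub:upper}

\begin{theorem}[Deterministic Correction of Atomic Scores]\label{thm:upper}
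Suppose Assumptions~\ref{as:iid}, \ref{as:x} and \ref{as:atoms} hold. There is a monotone correction $T$, depending on $n$, $r$, $\eta$ and the law of $(X,S)$, such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\widetilde S\sim\mathrm{Unif}(0,1)$, each map $T(x,\cdot)$ takes at most $1/\eta$ values, and $|T(x,t)-F_x(t)|\le C\eta$ for all $x,t$;
\item $\Delta_{n,r}(x)\le C\eta e^{-c\Gamma}$ for all $x$;
\item $\Delta_{n,r}(x)=0$ for all $x$, provided that $\eta\le cr/n^2$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{pf:upper} for the proof.

\medskip
By (i), the correction is a small perturbation of the PIT. It is not pivotal, since every conditional law of $\widetilde S$ is singular with respect to the marginal law. Yet with $r=1$ and $\eta\le c/n^2$, it has exact conditional coverage at all ranks and all calibration sizes up to $n$. The quantifier over all $n$ in Theorem~1 of \citet{laplante} therefore cannot be replaced by any finite range.

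\begin{remark}
The PIT itself can have a gap of order $\eta$ for every $n$. Let $F_x$ be continuous on a set of features of probability $1/2$, and have $1/\eta$ equal atoms elsewhere. The two corrected conditional distribution functions are $u$ and $\eta\lfloor u/\eta\rfloor$. Averaged over $k\in\{1,\dots,n\}$, the two coverages differ by $\E[\widetilde S-\eta\lfloor\widetilde S/\eta\rfloor]=\eta/4$.
\end{remark}

\begin{remark}
It is also not enough to replace the seed of the randomized PIT by a uniformly distributed function $\theta(X)$, because the seed is frozen once we condition on $X=x$. With $1/\eta$ equal atoms, the coverage error averaged over $k$ is then $\eta(1/2-\theta(x))$.
\end{remark}

The proof has two ingredients. For $\lambda\in\R^{\mathcal K}$, write $g_\lambda\coloneqq\sum_{k\in\mathcal K}\lambda_kb_k$. The first ingredient says that $g_\lambda$ can oscillate quickly only if its coefficients are exponentially large.

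\begin{lemma}[Markov Inequality with Remainder]\label{lem:markov}
For all $\lambda\in\R^{\mathcal K}$ and all real $m\ge1$,
\begin{align}
\|g_\lambda'\|_1&\le Cn\max\left\{\frac mr,\sqrt{\frac mr}\right\}\big(\|g_\lambda\|_1+e^{-m}\|\lambda\|_1\big),\label{eq:m1}\\
\|g_\lambda'\|_1&\le C\frac{n^2}{r}\|g_\lambda\|_1.\label{eq:m2}
\end{align}
\end{lemma}

The second turns any such inequality into a correction.

\begin{proposition}[From Smoothness to Coverage]\label{prop}
Suppose Assumptions~\ref{as:iid}, \ref{as:x} and \ref{as:atoms} hold. Let $\Lambda\ge1$ and $\varepsilon\in[0,1]$ satisfy
\[
\|g_\lambda'\|_1\le\Lambda\big(\|g_\lambda\|_1+\varepsilon\|\lambda\|_1\big)\qquad\text{for all }\lambda\in\R^{\mathcal K}.
\]
If $\eta\Lambda\le2^{-31}$, there is a monotone correction that satisfies Theorem~\ref{thm:upper}(i) and has $\Delta_{n,r}(x)\le2^{15}\eta\varepsilon$ for all $x$.
\end{proposition}

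These two results are proved in Appendices~\ref{pf:markov} and \ref{pf:prop}.

\medskip
The construction merges consecutive score values into groups of nearly equal mass and places one group in each cell of a regular grid. At each $x$, most positions are chosen freely, and a small fraction is adjusted to solve the coverage equations. The adjusted positions distort the marginal law, but we keep their densities bounded. We then split the feature space into stages of mass $1/2,1/4,\dots$, and use the free positions of each stage to cancel the distortion left by the previous one.

\subsection{Plug-in Estimation}\label{sub:plugin}

Theorem~2 of \citet{laplante} requires a continuous estimate of $F_x$. The Kolmogorov--Smirnov error of such an estimate is at least half the largest atom of $F_x$. The next bound allows atomic estimates.

\begin{corollary}[Plug-in Bound]\label{cor:plugin}
Suppose Assumptions~\ref{as:iid} and \ref{as:x} hold. Let $\widehat F_x$ be a fixed conditional distribution function with jumps at most $\eta$, and put $\epsilon(x)=d_{KS}(F_x,\widehat F_x)$. Build the correction of Theorem~\ref{thm:upper} from $\widehat F$ and the true feature law $P_X$. Then, for all $x$,
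\[
\Delta_{n,r}(x)\le C\eta e^{-c\Gamma}+\epsilon(x)+2\E[\epsilon(X)].
\]
The first term can be omitted if $\eta\le cr/n^2$.
\end{corollary}

See Appendix~\ref{pf:plugin} for the proof.

\subsection{Lower Bound and Optimal Rate}\label{sub:lower}

The lower bound requires neither monotonicity, nor absence of ties, nor any condition on $P_X$.

\begin{theorem}[Lower Bound for All Deterministic Scores]\label{thm:lower}
Suppose Assumption~\ref{as:iid} holds and $\eta\ge Cr/n^2$. If $P_{Y\mid X=x}$ is purely atomic with all atoms of mass at least $\eta$, then every score satisfies
\[
\Delta_{n,r}(x)\ge c\eta e^{-C\Gamma}.
\]
\end{theorem}

See Appendix~\ref{pf:lower} for the proof.

\begin{corollary}[Optimal Oracle Gap]\label{cor:minimax}
Let $G\coloneqq\sup\inf_{\tilde s}\sup_x\Delta_{n,r}(x)$. The outer supremum runs over all laws and base scores satisfying Assumptions~\ref{as:iid}--\ref{as:atoms}. The infimum runs either over all scores or over all monotonically corrected ones. In both cases,
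\[
G=0\quad\text{if }\eta\le\frac{cr}{n^2},\qquad\qquad c\eta e^{-C\Gamma}\le G\le C\eta e^{-c\Gamma}\quad\text{if }\eta\ge\frac{Cr}{n^2}.
\]
\end{corollary}

See Appendix~\ref{pf:minimax} for the proof.

\medskip
Table~\ref{tab} displays two special cases. Both theorems apply to Illustration~\ref{il} for large $M$, with $\eta\asymp1/M$. In that model, the largest calibration size allowing a zero gap is of order $\sqrt M$ for all ranks, and of order $M$ for $r=\lfloor n/10\rfloor$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Levels & $G=0$ & Intermediate $n$ & $G\asymp\eta$\\
\midrule
All ($r=1$) & $n\le c\eta^{-1/2}$ & $\eta\,e^{-\Theta(1/(n\eta))}$ & $n\ge\eta^{-1}$\\
10\% to 90\% ($r=\lfloor n/10\rfloor$) & $n\le c\eta^{-1}$ & $\eta\,e^{-\Theta(1/(n\eta^2))}$ & $n\ge\eta^{-2}$\\
\bottomrule
\end{tabular}
\caption{The optimal gap up to constant factors. The intermediate range starts at a constant multiple of the first threshold.}
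\label{tab}
\end{table}

\section*{Conclusion and Perspectives}

At a fixed calibration size, conditional coverage constrains only finitely many moments of the score. For atomic outcomes and atomless features, this leaves room for deterministic scores whose gap is far below the mass of an atom. The quantity $\Gamma$ determines how far.

The upper bounds are existence results. The correction uses the feature law, need not be regular in $x$, and comes with constants too large for practical use. Its gain concerns coverage averaged over the calibration sample, and we claim none conditionally on that sample. The lower bound concerns split conformal prediction with a fixed score, and does not apply to other uses of the calibration data.

It remains open whether corrections that are smooth in $x$ can attain the same rate, what the sharp constant in the exponent is, and what happens when a few large atoms coexist with many small ones.

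\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:quad}}\label{pf:quad}

\begin{proof}
Let $Q$ be the quantile function of $\widetilde S$, and put $H_x=F_{\widetilde S\mid X=x}\circ Q$. The threshold $\widetilde S_{(k)}$ has the law of $Q(U_{(k)})$, where $U_{(k)}$ has density $b_k$. Hence $\cov_k(x)=\int H_xb_k$. Define the probability measure $\nu_x$ on $[0,1]$ by $\nu_x([0,u])=H_x(u+)$ for $u<1$. The first identity follows from $\int ub_k=k/(n+1)$, and the second from Fubini's theorem.

If $\widetilde S$ is uniform, then $Q$ is the identity. Under the last hypothesis, the range of $F_{\widetilde S\mid X=x}$ is a finite set containing $0$ and $1$ whose points are at least $\eta$ apart. The distribution function of $\nu_x$ takes its values in this set.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:markov}}\label{pf:markov}

\begin{proof}
Write $g=g_\lambda$, $\tilde g(\zeta)=g(\sin^2\zeta)$ and $f(\zeta)=\tilde g(\zeta)\sin2\zeta$. Then $f$ is a real trigonometric polynomial of period $\pi$, with frequencies at most $2n$. Put
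\[
\mathcal M(t)=\int_0^\pi|f(\theta+\ii t)|\,d\theta .
\]
This function is even, and $\mathcal M(0)=2\|g\|_1$. It is log-convex by Hardy's theorem on integral means, applied in the variable $e^{2\ii\zeta}$.

\emph{Step 1: growth off the real axis.}
Let $f_k(\zeta)=b_k(\sin^2\zeta)\sin2\zeta$, which is a multiple of $\sin^{2k-1}\zeta\,\cos^{2(n-k)+1}\zeta$. We have $\int_0^{\pi/2}f_k=1$. Also $|f_k|\le C\sqrt n$ on $\R$, because the point probabilities of $\mathrm{Bin}(n-1,u)$ are at most $C/\sqrt{nu(1-u)}$.

Recall that $|\sin(\theta+\ii t)|^2=\sin^2\theta+\sinh^2t$ and $|\cos(\theta+\ii t)|^2=\cos^2\theta+\sinh^2t$. For $\theta\in[0,\pi/2]$ and $t\ge0$, this gives
\[
|f_k(\theta+\ii t)|=(\cosh2t)^nf_k(\theta'),\qquad\text{where }\cos2\theta'=\frac{\cos2\theta}{\cosh2t},\quad\theta'\in[0,\pi/2].
\]
Here $d\theta/d\theta'=(\sin^22\theta+\sinh^22t)^{1/2}/\sin2\theta$. This is at most $\sqrt2$ outside the set $\{\sin2\theta<\sinh2t\}$, which has length at most $Ct$. Since $\cosh2t\le e^{2t^2}$,
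\[
\int_0^\pi|f_k(\theta+\ii t)|\,d\theta\le Ce^{2nt^2}(1+t\sqrt n)\le Ce^{3nt^2}.
\]

For \eqref{eq:m1}, normalize $\|g\|_1+e^{-m}\|\lambda\|_1=1$ and set $d=\sqrt{nm}$. Then $\mathcal M(0)\le2$ and $\mathcal M(t)\le Ce^{m+3nt^2}$. Use log-convexity on $[0,\sqrt{m/n}]$, and the inequality $m\le dt$ beyond this interval. We obtain
\begin{equation}\label{eq:growth}
\mathcal M(t)\le Ce^{4dt+3nt^2}\qquad(t\ge0).
\end{equation}
For \eqref{eq:m2}, normalize $\|g\|_1=1$ and set $m=d=n$. The convex function $\log\mathcal M$ has asymptotic slope at most $2n$, so $\mathcal M(t)\le2e^{2nt}$, and \eqref{eq:growth} holds again. The rest of the proof covers both cases.

\emph{Step 2: derivative bounds.}
Apply Cauchy's formula and the mean value inequality on discs of radius $1/d$. Since $n\le d^2$, \eqref{eq:growth} gives
\[
\int_0^\pi|f'|\le Cd,\qquad|f(\theta+\ii t)|\le Cd\,e^{4d|t|+6nt^2}.
\]
Let $\rho=\min\{r/d,\sqrt{r/n}\}$. Then $1\le d\rho\le r$, $n\rho^2\le r$ and $\rho<1/2$. On the circle $|\zeta|=\rho$ we have $|\sin2\zeta|\ge\rho$, hence $|\tilde g|\le C(d/\rho)e^{10r}$.

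The function $\tilde g$ vanishes at $0$ to order at least $2r-2$. By the Schwarz lemma, $|\tilde g|\le Cd/\rho$ on $|\zeta|\le e^{-5}\rho$. With $\rho'=e^{-5}\rho/2$, Cauchy's estimate gives $\int_0^{\rho'}|\tilde g'|\le Cd/\rho$. The same argument applies at $\pi/2$. Between these two end intervals, $\sin2\theta\ge c\rho$, so $|\tilde g'|\le C|f'|/\rho+C|f|/\rho^2$. Altogether,
\[
\|g'\|_1=\int_0^{\pi/2}|\tilde g'|\le C\left(\frac d\rho+\frac1{\rho^2}\right)\le\frac{Cd}{\rho}=Cn\max\left\{\frac mr,\sqrt{\frac mr}\right\}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{pf:prop}

We use the following form of Lyapunov's theorem. Given finitely many atomless finite measures, every measurable set has a subset that carries exactly half of its mass under each of them. By repeated halving, finitely many atomless probability measures admit a single function that is uniform on $[0,1]$ under all of them. We also need a selection lemma.

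\begin{lemma}[Selection with Bounded Densities]\label{lem:select}
Let $X$ have an atomless law. Let $\gamma_j(x,t)$, $t\in[0,1]$, be finitely many jointly measurable real functions, continuous in $t$, with $\gamma_j(x,t')-\gamma_j(x,t)\ge(t'-t)/8$ for $t<t'$. Then there is a measurable $t(\cdot)$ such that every $\gamma_j(X,t(X))$ has a density bounded by $16$.
\end{lemma}

\begin{proof}
We construct nested dyadic intervals $[t_\ell(x),t_\ell(x)+2^{-\ell}]$ such that, for all $j$ and $v$,
\[
h_{j,\ell}(v)\coloneqq2^\ell\,\Prob\big(\gamma_j(X,t_\ell(X))\le v<\gamma_j(X,t_\ell(X)+2^{-\ell})\big)\le2-2^{-\ell}.
\]
Start with $t_0=0$. Given $t_\ell$, consider the finitely many variables $V$ obtained by evaluating some $\gamma_j(X,\cdot)$ at an endpoint or at the midpoint of the current interval. Fix $\zeta>0$. Cutting at finitely many quantiles of these variables, with both strict and weak inequalities, gives a finite partition of $\mathcal X$ such that each event $\{V\le v\}$ is within probability $\zeta$ of a union of cells. Let $D$ consist of half of each cell. Then
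\[
\big|\Prob(X\in D,\ V\le v)-\tfrac12\Prob(V\le v)\big|\le\zeta\qquad\text{for all }V\text{ and }v.
\]
Keep the left half of the interval on $D$, and the right half elsewhere. This gives $h_{j,\ell+1}\le h_{j,\ell}+2^{\ell+3}\zeta$, which completes the induction if $\zeta$ is small enough.

Let $t=\lim t_\ell$, and let $U$ be uniform and independent of $X$. The variable $\gamma_j(X,t_\ell(X)+2^{-\ell}U)$ has a density bounded by $8h_{j,\ell}\le16$, and it converges to $\gamma_j(X,t(X))$. The bound passes to the limit by the portmanteau theorem for open sets.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Set $L=64$ and $\delta=2^{-14}$. Let $K$ be the largest multiple of $L$ not exceeding $\delta/\eta$, and let $\tau=1/K$. Then $\eta\le\delta\tau$ and $\tau\le2^{15}\eta$. The $b_k$ are linearly independent, so $\mathcal N(\lambda)=\|g_\lambda\|_1+\varepsilon\|\lambda\|_1$ is a norm on $\R^{\mathcal K}$. Denote its dual norm by $\|\cdot\|_*$. Since $\|g\|_\infty\le\|g\|_1+\|g'\|_1$, the hypotheses give
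\begin{equation}\label{eq:slow}
\tau\big(\|g_\lambda\|_\infty+\|g_\lambda'\|_1\big)\le3\tau\Lambda\,\mathcal N(\lambda)\le\delta\,\mathcal N(\lambda).
\end{equation}

\emph{Step 1: grouping.}
This step uses only $\tau>2\eta$. For $1\le j<K$, let $q_j(x)=\inf\{t:F_x(t)\ge j\tau\}$. The conditional masses of $(-\infty,q_j(x))$ and $(-\infty,q_j(x)]$ lie on either side of $j\tau$ and differ by at most $\eta$. Let $J_j(x)$ be the closed half-line on some measurable set of features, and the open half-line elsewhere. Write $W_j(x)$ for its conditional mass. Since $P_X$ is atomless, the set can be chosen so that $\E[W_j(X)]=j\tau$.

Put $J_0=\emptyset$, $J_K=\R$ and $w_j=W_j-W_{j-1}>0$. The sets $J_j(x)$ are nested. The vector $w(x)$ belongs to the compact set $\mathcal W$ of vectors with sum $1$ whose $j$-th partial sum is within $\eta$ of $j\tau$ for each $j$. The measures $P_j(dx)=\tau^{-1}w_j(x)P_X(dx)$ are atomless probability measures.

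Let $I_j=[(j-1)\tau,j\tau]$, with midpoint $a_j$, and let $\mathcal Z=[-\frac12,\frac12]^K$. For a measurable map $z:\mathcal X\to\mathcal Z$, define
\[
T(x,t)=a_j+\tau z_j(x)\qquad\text{for }t\in J_j(x)\setminus J_{j-1}(x).
\]
This is a monotone correction with at most $K$ values at each $x$, and $|T(x,t)-F_x(t)|\le\tau+\eta$. The corrected score is uniform provided that each $z_j$ is uniform on $[-\frac12,\frac12]$ under $P_j$.

Write $B=(B_k)_{k\in\mathcal K}$ and
\[
\Psi(w,z)=\frac1\tau\Big(\sum_{j=1}^Kw_jB(a_j+\tau z_j)-\int B\Big).
\]
By Lemma~\ref{lem:quad}, it suffices to find $z(\cdot)$ with these uniform laws and with $\|\Psi(w(x),z(x))\|_\infty\le\varepsilon$ for all $x$.

\emph{Step 2: linearization.}
Define $A:\R^K\to\R^{\mathcal K}$ by $(Av)_k=\tau\sum_jv_jb_k(a_j)$. Let $R\subset\{1,\dots,K\}$ be a residue class modulo $L$. For $w\in\mathcal W$ and $z,z+v\in\mathcal Z$, we claim:
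\begin{enumerate}[label=(\alph*),noitemsep]
\item $\|\Psi(w,z)-Az\|_*\le2\delta$.
\item $\|\Psi(w,z+v)-\Psi(w,z)-Av\|_*\le4\delta\|v\|_\infty$.
\end{enumerate}
We also claim two properties of $A$:
\begin{enumerate}[label=(\alph*),noitemsep,start=3]
\item If all partial sums of $v\in\R^K$ lie in $[-1,1]$, then $\|Av\|_*\le\delta$.
\item Every $\psi\in\R^{\mathcal K}$ equals $Av+e$ for some $v$ supported on $R$, with $\|v\|_\infty\le2L\|\psi\|_*$ and $\|e\|_\infty\le2\varepsilon\|\psi\|_*$.
\end{enumerate}
To check these, fix $\lambda$ with $\mathcal N(\lambda)=1$. Write $g=g_\lambda$, $\Phi=\sum_k\lambda_kB_k$ and $u_j=a_j+\tau z_j$.

For (a), summation by parts gives $|\sum_j(w_j-\tau)\Phi(u_j)|\le\eta\|g\|_1\le\delta\tau$. Moreover,
\[
\Big|\Phi(u_j)-\frac1\tau\int_{I_j}\Phi-\tau z_jg(a_j)\Big|\le\tau\int_{I_j}|g'|,
\]
and these errors sum to at most $\delta$ by \eqref{eq:slow}.

For (b), the mean value theorem gives $\langle\lambda,\Psi(w,z+v)-\Psi(w,z)\rangle=\sum_jw_jv_jg(\xi_j)$ with $\xi_j\in I_j$. We have $|w_j-\tau|\le2\delta\tau$ and $\tau\sum_j|g(\xi_j)|\le1+\delta$. Hence $\sum_j|w_jg(\xi_j)-\tau g(a_j)|\le2\delta(1+\delta)+\delta\le4\delta$.

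Claim (c) follows from summation by parts and \eqref{eq:slow}.

For (d), split the cells into blocks of $L$ consecutive cells. Each block contains one index of $R$, so $L\tau\sum_{j\in R}|g(a_j)|\ge\|g\|_1-L\delta$. Consider the compact convex set of all $Av+e$ with $v$ supported on $R$, $\|v\|_\infty\le2L$ and $\|e\|_\infty\le2\varepsilon$. Its support function at $\lambda$ is
\[
2L\tau\sum_{j\in R}|g(a_j)|+2\varepsilon\|\lambda\|_1\ge2(1-L\delta)\ge1.
\]
It therefore contains the unit ball of $\|\cdot\|_*$.

\emph{Step 3: solving the equations.}
Suppose that $z\in\mathcal Z$, $\|\Psi(w,z)-\psi\|_*\le\beta$, and $|z_j|+4L\beta\le\frac12$ for $j\in R$. Then there is $z'\in\mathcal Z$, equal to $z$ off $R$, with
\begin{equation}\label{eq:newton}
\|z'-z\|_\infty\le4L\beta,\qquad\|\Psi(w,z')-\psi\|_\infty\le4\varepsilon\beta.
\end{equation}
Indeed, write $\psi-\Psi(w,z)=Av+e$ by (d), and replace $(z,\psi)$ by $(z+v,\psi-e)$. By (b), the new residual has norm at most $8L\delta\beta\le\beta/2$. Iterating and summing the geometric series gives \eqref{eq:newton}.

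\emph{Step 4: a curve of solutions.}
Suppose that $z^0\in\mathcal Z$, $\|\Psi(w,z^0)-\psi\|_*\le5\delta$, and $|z_j^0|\le1/32$ for $j\in R$. Let $\sigma$ alternate between $1$ and $-1$ along $R$, and vanish off $R$. We claim that there is a curve $\gamma:[0,1]\to\mathcal Z$, equal to $z^0$ off $R$, such that
\begin{equation}\label{eq:curve}
\frac18\le\sigma_j\frac{\gamma_j(t')-\gamma_j(t)}{t'-t}\le\frac38\quad(j\in R,\ t<t'),\qquad\|\Psi(w,\gamma(t))-\psi\|_\infty\le\frac{\varepsilon}{4L}.
\end{equation}
First apply Step 3 to $z^0$. This gives a point with $|z_j|\le1/32+20L\delta\le1/8$ on $R$, and with $\|\Psi(w,z)-\psi\|_\infty\le20\delta\varepsilon$.

Now fix an integer $p$ and perform the following move $p$ times. From the current point $z$, go to $z+\sigma/(4p)$ and apply Step 3 with target $\Psi(w,z)$. By (b) and (c), we may take $\beta=5\delta/(4p)$. The adjustment is then at most $5L\delta/p\le1/(8p)$. Each move therefore increases $\sigma_jz_j$, for $j\in R$, by an amount in $[1/(8p),3/(8p)]$, and all points stay in $\mathcal Z$. Each move changes $\Psi$ by at most $5\delta\varepsilon/p$ in the supremum norm, so the total error is at most $25\delta\varepsilon\le\varepsilon/(4L)$. Interpolate linearly and let $p\to\infty$. The Arzel\`a--Ascoli theorem yields \eqref{eq:curve}.

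For fixed $\psi$ and $R$, the triples $(w,z^0,\gamma)$ satisfying all these conditions form a compact set. Hence $\gamma$ can be chosen as a Borel function of $(w,z^0)$.

\emph{Step 5: the stages.}
Take a function that is uniform under $P_X,P_1,\dots,P_K$. From it, construct a stage $i(x)\in\{1,2,\dots\}$, a residue class $R(x)$ and a seed $\xi(x)\in[0,1]$ with the following joint law under each of these measures. The three are independent, stage $i$ has probability $2^{-i}$, and the class and the seed are uniform.

For a family $\phi=(\phi_j)_{j\le K}$ of densities on $[-\frac12,\frac12]$, let $\mu(\phi)$ be its vector of means, and put
\[
\psi(\phi)=\sum_j\int_{-1/2}^{1/2}B(a_j+\tau z)(\phi_j(z)-1)\,dz.
\]
Averaging (a) with $w=(\tau,\dots,\tau)$ shows that $\|\psi(\phi)-A\mu(\phi)\|_*\le2\delta$. Starting from $\phi^1_j\equiv1$, we construct families $\phi^i$ with
\begin{equation}\label{eq:inv}
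\|\mu(\phi^i)\|_\infty\le1/32,\qquad\|\psi(\phi^i)\|_\infty\le\varepsilon/2,
\end{equation}
and we use $\phi^i$ to define $z(\cdot)$ on stage $i$.

Fix $i$ and $R$, and write $\mu=\mu(\phi^i)$. There is a random vector $Z$ with $Z_j\sim\phi_j^i$ off $R$ and $Z_j=\mu_j$ on $R$, such that all partial sums of $Z-\mu$ lie in $[-1,1]$. To obtain it, couple each new term countermonotonically with the preceding partial sum. The sum of a nondecreasing and a nonincreasing function, each of oscillation at most $1$, has oscillation at most $1$. So each partial sum has oscillation at most $1$ and mean zero, which gives the bound.

Realize $Z$ as a function $z^0(\xi)$ of the seed, with these bounds holding everywhere. By (a) and (c),
\[
\|\Psi(w,z^0(\xi))-\psi(\phi^i)\|_*\le2\delta+\delta+2\delta=5\delta\qquad(w\in\mathcal W).
\]
On the set $D_{i,R}=\{x:i(x)=i,\ R(x)=R\}$, Step 4 with target $\psi(\phi^i)$ now supplies curves $\gamma(x,\cdot)$. Apply Lemma~\ref{lem:select} to $(\sigma_j\gamma_j)_{j\in R}$ under $P_X(\cdot\mid D_{i,R})$, and set $z(x)=\gamma(x,t(x))$. By \eqref{eq:curve} and \eqref{eq:inv}, $\|\Psi(w(x),z(x))\|_\infty\le\varepsilon$ on $D_{i,R}$.

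Consider the law of $z_j$ under $P_j(\cdot\mid D_{i,R})$. If $j\notin R$, its density is $\phi_j^i$. If $j\in R$, it has a density $\rho_j^i\le32$, because $P_j\le2P_X$ and $P_j(D_{i,R})=P_X(D_{i,R})$. On the whole of stage $i$, the density of $z_j$ under $P_j$ is thus $\frac{63}{64}\phi_j^i+\frac1{64}\rho_j^i$. Define
\begin{equation}\label{eq:next}
\phi_j^{i+1}=1-\tfrac2{63}(\rho_j^i-1).
\end{equation}
This is a positive density whose mean has absolute value at most $1/63$. Averaging $\Psi(w(x),z(x))$ over stage $i$ under $P_X$ gives $\frac{63}{64}\psi(\phi^i)+\frac1{64}\psi(\rho^i)$. By \eqref{eq:curve}, it follows that $\|\psi(\rho^i)-\psi(\phi^i)\|_\infty\le\varepsilon/4$. Hence $\|\psi(\phi^{i+1})\|_\infty=\frac2{63}\|\psi(\rho^i)\|_\infty\le\varepsilon/2$, and \eqref{eq:inv} holds at stage $i+1$.

\emph{Step 6: the marginal law.}
By \eqref{eq:next}, the density of $z_j$ under $P_j$ differs from $1$ by
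\[
\sum_{i\ge1}2^{-i}\Big(\tfrac{63}{64}(\phi_j^i-1)+\tfrac1{64}(\rho_j^i-1)\Big)=\tfrac{63}{64}\sum_{i\ge1}\Big(2^{-i}(\phi_j^i-1)-2^{-i-1}(\phi_j^{i+1}-1)\Big).
\]
This sum telescopes to zero, since $\phi_j^1\equiv1$ and the $\phi_j^i$ are uniformly bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

\begin{proof}
If $\eta\le cr/n^2$, apply Proposition~\ref{prop} with \eqref{eq:m2} and $\varepsilon=0$. This gives all three claims.

Otherwise, put $h=n\eta$ and $m=c_0\Gamma$, where $c_0\le1$ is a small universal constant. Then $m/r\le c_0\min\{h^{-1},h^{-2}\}$. If $m\ge1$, then \eqref{eq:m1} supplies $\varepsilon=e^{-m}$ and $\Lambda\ge1$ with $\eta\Lambda\le C\sqrt{c_0}\le2^{-31}$. Proposition~\ref{prop} gives (i) and (ii).

If $m<1$, it is enough to obtain (i) and a gap of at most $C\eta$. Use Step 1 of the preceding proof with $K=\lfloor1/(3\eta)\rfloor$, so that $3\eta\le\tau\le6\eta$. Let all the $z_j$ equal one function that is uniform on $[-\frac12,\frac12]$ under every $P_j$. Then (i) holds, and $|\nu_x([0,u])-u|\le\tau+\eta$ for all $u$. Lemma~\ref{lem:quad} gives $\Delta_{n,r}(x)\le7\eta$.
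\end{proof}

\subsection{Proof of Corollary~\ref{cor:plugin}}\label{pf:plugin}

\begin{proof}
Under $\widehat F_x$, the corrected score has distribution function $\widehat H_x(u)=\sum_jw_j\mathbb I\{u_j\le u\}$, with $u_j\in I_j$. By monotonicity of $T$, its true conditional distribution function is within $\epsilon(x)$ of $\widehat H_x$. Its true marginal distribution function is therefore within $\bar\epsilon=\E[\epsilon(X)]$ of the uniform one, and its quantile function satisfies $|Q(u)-u|\le\bar\epsilon$. With $\chi(t)=\int\widehat H_x(u+t)b_k(u)\,du$, we obtain
\[
\chi(-\bar\epsilon)-\epsilon(x)\le\cov_k(x)\le\chi(\bar\epsilon)+\epsilon(x).
\]

Suppose first that $T$ comes from Proposition~\ref{prop}. Extend $b_k$ by zero outside $[0,1]$. It is unimodal, so its total variation is $2\|b_k\|_\infty$. By \eqref{eq:slow}, almost everywhere
\[
0\le\chi'(t)=\sum_jw_jb_k(u_j-t)\le(1+2\delta)(1+2\tau\|b_k\|_\infty)\le2.
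\]
Theorem~\ref{thm:upper} bounds $|\chi(0)-k/(n+1)|$, and the claim follows. In the remaining case $m<1$ of Appendix~\ref{pf:upper}, we have directly $|\chi(t)-k/(n+1)|\le7\eta+|t|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We test $\nu_x$ against a nonnegative polynomial that is large at one atom but has integral much smaller than $\eta$. Write $p_{N,i}(u)=\binom Niu^i(1-u)^{N-i}$.

\begin{lemma}[Bernstein Coefficients]\label{lem:coef}
If $P=\sum_{i=0}^N\beta_ip_{N,i}$ has degree at most $d\le N/2$, then $\max_i|\beta_i|\le Ce^{2d^2/N}\|P\|_\infty$.
\end{lemma}

\begin{proof}
We have $\beta_0=P(0)$ and $\beta_N=P(1)$. For $0<i<N$, put $u=i/N$ and $\chi=1-u+ue^{\ii t}$ with $|t|<\pi$. Then
\[
\chi^NP(ue^{\ii t}/\chi)=\sum_l\beta_lp_{N,l}(u)e^{\ii lt}.
\]
Bernstein's ellipse inequality states that $|P(\zeta)|\le(a+\sqrt{a^2-1})^d\|P\|_\infty$, where $a=|\zeta|+|1-\zeta|$. At $\zeta=ue^{\ii t}/\chi$ we have $a=1/|\chi|$. Set $v=\sqrt{1-|\chi|^2}=2\sqrt{u(1-u)}\,|\sin(t/2)|$. The modulus of the left-hand side above is at most $\|P\|_\infty$ times
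\[
(1-v^2)^{(N-d)/2}(1+v)^d\le e^{-Nv^2/4+dv}\le e^{2d^2/N}e^{-Nv^2/8}.
\]
Extracting the $i$-th Fourier coefficient gives $|\beta_i|\,p_{N,i}(u)\le Ce^{2d^2/N}\|P\|_\infty/\sqrt{Nu(1-u)}$. By Stirling's formula, $p_{N,i}(u)\ge c/\sqrt{Nu(1-u)}$.
\end{proof}

The next lemma is a standard construction from the Fej\'er kernel.

\begin{lemma}[Peak Polynomials]\label{lem:peak}
For $u_0\in[0,1]$ and $0<\kappa\le1/2$, there is a polynomial $P$ of degree at most $C\sqrt{u_0+\kappa}/\kappa$ such that
\[
0\le P\le4\text{ on }[0,1],\qquad P(u_0)\ge1,\qquad\int P\le C\kappa,\qquad\|P'\|_\infty\le C/\kappa.
\]
\end{lemma}

\begin{proof}
Write $u=\sin^2\theta$ and $u_0=\sin^2\theta_0$, with angles in $[0,\pi/2]$. Let $d$ be the least positive integer with $\kappa_d\coloneqq d^{-1}\sin2\theta_0+d^{-2}\le\kappa$. Then $\kappa_d\ge\kappa/4$ and $d\le C\sqrt{u_0+\kappa}/\kappa$.

Let $\varphi(t)=(\sin(dt)/(d\sin t))^2$. The function $V(u)=\varphi(\theta-\theta_0)+\varphi(\theta+\theta_0)$ is a polynomial in $u$ of degree less than $d$. It satisfies $V(u_0)\ge1$ and $0\le V\le\min\{2,\,C(1+d|\theta-\theta_0|)^{-2}\}$. Take $P=V^2$.

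Since $du=\sin2\theta\,d\theta$ and $|\sin2\theta-\sin2\theta_0|\le2|\theta-\theta_0|$, we get $\int P\le C\kappa_d$. The inequalities of Bernstein and Markov give $|V'|\le Cd^2/(1+d\sin2\theta)$. Hence $|P'|=2V|V'|\le Cd^2/(1+d\sin2\theta_0)=C/\kappa_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\nu=\nu_x$, $\Delta=\Delta_{n,r}(x)$, $h=n\eta$ and $\mathcal E(\Phi)=|\int\Phi\,d\nu-\int\Phi\,du|$. The hypothesis reads $r/h\le n/C_0$, where the universal constant $C_0$ will be chosen last.

\emph{Step 1: test polynomials.}
Let $\Phi$ have degree at most $n$ and be divisible by $(u(1-u))^r$. Then $\Phi=\sum_{k\in\mathcal K}\lambda_kB_k$ for some $\lambda$, and Lemma~\ref{lem:quad} gives $\mathcal E(\Phi)\le\Delta\|\lambda\|_1$. A monomial $u^i(1-u)^j$ with $i+j\le n-1$ has nonnegative coordinates in the basis $b_1,\dots,b_n$, and they sum to its integral. Thus any representation $\Phi'=\sum a_{ij}u^i(1-u)^j$ by such monomials gives
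\begin{equation}\label{eq:major}
\mathcal E(\Phi)\le\Delta\sum|a_{ij}|\int u^i(1-u)^j\,du.
\end{equation}

Call $\omega=\sum_{i=i_1}^{i_2}p_{N,i}$ a \emph{window} if $1\le N\le n/2$. Its derivative is $Np_{N-1,i_1-1}-Np_{N-1,i_2}$, with out-of-range terms equal to zero. Each of these two terms has integral at most $1$.

Suppose that $\deg P\le d\le n/4$ and that $\omega P$ is divisible by $(u(1-u))^r$. In $(\omega P)'=\omega'P+\omega P'$, expand $P$ in the Bernstein basis of degree $n-N$, and $P'$ in that of degree $n-N-1$. Each basis sums to $1$, so Lemma~\ref{lem:coef} and \eqref{eq:major} give
\begin{equation}\label{eq:test}
\mathcal E(\omega P)\le C\Delta\,e^{4d^2/n}\Big(\|P\|_\infty+\|P'\|_\infty\int\omega\Big).
\end{equation}

\emph{Step 2: reduction.}
We will construct a polynomial $\Omega$ with $0\le\Omega\le1$ on $[0,1]$ and
\begin{equation}\label{eq:omega}
\int\Omega^2\ge c_1\max\Big\{\int\Omega,\ \eta\Big\},
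\end{equation}
where $c_1>0$ is universal. Let $P_{u_0}$ be the polynomial of Lemma~\ref{lem:peak} with $\kappa=c_2\eta$, where $c_2$ is universal and so small that $\int P_{u_0}\le c_1\eta/8$. We will also show that
\begin{equation}\label{eq:three}
\mathcal E(\Omega),\ \ \mathcal E(\Omega^2),\ \ \mathcal E(\Omega P_{u_0})\ \le\ C\Delta e^{C\Gamma},
\end{equation}
the last bound holding whenever $\Omega(u_0)\ge c_1/4$.

These facts imply the theorem. If $\mathcal E(\Omega)$ or $\mathcal E(\Omega^2)$ is at least $c_1\eta/2$, we are done. Otherwise \eqref{eq:omega} gives
\[
\int\Omega^2\,d\nu\ge\frac12\int\Omega^2\,du\ge\frac{c_1}2\int\Omega\,du\ge\frac{c_1}4\int\Omega\,d\nu,
\]
and the left-hand side is positive. Some atom $u_0$ of $\nu$ therefore has $\Omega(u_0)\ge c_1/4$. Its mass is at least $\eta$ by Lemma~\ref{lem:quad}, so $\mathcal E(\Omega P_{u_0})\ge c_1\eta/4-c_1\eta/8$. Now \eqref{eq:three} gives the claim.

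\emph{Step 3: the case $h\ge1$.}
Here $r/h^2\le2\Gamma$. Take $N=\lfloor n/2\rfloor$, $\ell=\lceil\max\{\sqrt r,h\}\rceil$, and the window
\[
\Omega=\sum_{i=r}^{r+\ell-1}p_{N,i}.
\]
Since $r,h\le n/8$, we have $r+\ell-1\le N-r$, so $\Omega$ is divisible by $(u(1-u))^r$. Its integral $I=\ell/(N+1)$ lies between $\eta$ and $C\eta(1+\Gamma)$.

The density $\Omega/I$ is a mixture of Beta laws. Their means lie in an interval of length $I$, and their variances are at most $(r+\ell)/(N+1)^2\le2I^2$. So the mixture has variance at most $3I^2$. By Chebyshev's inequality, half of its mass lies in an interval of length $5I$. The Cauchy--Schwarz inequality gives $\int\Omega^2\ge I/20$, which proves \eqref{eq:omega}.

By \eqref{eq:major}, $\mathcal E(\Omega)\le2\Delta$ and $\mathcal E(\Omega^2)\le4\Delta$. Next, $\Omega(u)$ is at most the probability that the $(r+\ell)$-th smallest of $N$ uniform variables exceeds $u$. This probability is at most $(r+\ell)/((N+1)u)$. Thus $\Omega(u_0)\ge c_1/4$ forces $u_0\le C(r+h)/n$, and the degree $d$ of $P_{u_0}$ satisfies
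\[
\frac{d^2}n\le C\,\frac{r+h}{h^2}\le C\min\Big\{1+\Gamma,\ \frac rh\Big\}.
\]
For $C_0$ large, this gives $d\le n/4$. Since $\|P_{u_0}'\|_\infty\,I\le C(1+\Gamma)$, inequality \eqref{eq:test} completes the proof of \eqref{eq:three}.

\emph{Step 4: the case $h<1$.}
Here $r/h\le2\Gamma$, and $r\eta<1/8$. Take $q=\lceil(r\eta)^{-1/2}\rceil\ge3$ and $N=\min\{q^2,\lfloor n/4\rfloor\}$. With $u=\sin^2\theta$, define
\[
\Omega(u)=(1-u)^NV(u),\qquad V(u)=\sin^{2r}(2q\theta)\left(\frac{\sin q\theta}{q\sin\theta}\right)^4.
\]
The function $V$ is a polynomial in $u$ of degree at most $4qr\le C\sqrt{r/\eta}$. It is divisible by $(u(1-u))^r$, and $0\le V(u)\le\min\{1,(q^2u)^{-2}\}$.

On the interval $j\pi/(2q)\le\theta\le(j+1)\pi/(2q)$, the last factor of $V$ is at most $C(j+1)^{-4}$, and $\sin2\theta\le C(j+1)/q$. The integral of $\sin^{2r}(2q\theta)$ over this interval is at most $C/(q\sqrt r)$. Summing over $j\ge0$ gives $\int\Omega\le C/(q^2\sqrt r)$.

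Where $|2q\theta-\pi/2|\le1/(2\sqrt r)$, we have $1/2\le q\theta\le1.04$. There all three factors of $\Omega$ are at least $c$, and $\sin2\theta\ge c/q$. Hence $\int\Omega^2\ge c/(q^2\sqrt r)\ge c\eta$, which proves \eqref{eq:omega}.

If $\Omega(u_0)\ge c_1/4$, then $u_0\le C/q^2\le Cr\eta$, so $P_{u_0}$ has degree at most $C\sqrt{r/\eta}$. Each of $\Omega$, $\Omega^2$ and $\Omega P_{u_0}$ therefore has the form $\omega P$. Here $\omega$ is the window $(1-u)^N$ or $(1-u)^{2N}$, and $P$ has $\|P\|_\infty\le4$ and degree $d\le C\sqrt{r/\eta}$. Thus $d^2/n\le Cr/h\le C\Gamma$, and $d\le n/4$ for $C_0$ large. By Markov's inequality for polynomials,
\[
\|P'\|_\infty\int\omega\le8d^2\Big(\frac1{q^2}+\frac4n\Big)\le C\Big(r^2+\frac rh\Big)\le C(1+\Gamma)^2.
\]
So \eqref{eq:test} gives \eqref{eq:three} in this case too.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{pf:minimax}

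\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bound, let $X\sim\mathrm{Unif}(0,1)$, let $Y$ be independent of $X$ and uniform on $\{1,\dots,\lceil1/\eta\rceil\}$, and let $s(x,y)=y$. All atoms have mass in $[\eta/2,\eta]$. Apply Theorem~\ref{thm:lower} with $\eta/2$ in place of $\eta$, which multiplies $\Gamma$ by at most $4$.
\end{proof}

\end{document}
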